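# THE ε-DEPTH OF THE OPTIMUM IN LARGE RANDOM CELL PROBLEMS, AND THE MULTIPLIERS THAT MINIMIZE IT

Claude

*Autonomous unpublished manuscript*

When Lagrange multipliers miss the optimum of an allocation problem, one can list the strategies in decreasing order of the Lagrangian until it appears. We ask how soon it can be made to appear, and by which multipliers. The problems treated have $m$ independent, identically distributed cells, each with finitely many strategies and bounded, smoothly distributed data. A fixed number $n$ of resources, all binding, are supplied in proportion to $m$. The least depth over all multipliers, divided by an explicit constant times $m^n/(\ln m)^{n/2}$, converges in distribution to the product of one exponential and $n$ uniform variables, all independent. The multipliers that give the best dual bound miss this minimum by a factor with limit law $\exp[(\ln 2-\tfrac12)\chi_n^2]$. The minimum is attained asymptotically by the multipliers of a convex relaxation that requires entropy $n\ln m$.

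THE LAST table in Everett's paper on Lagrange multipliers [1] has a column headed "ε-Depth." To reach optimum solutions that maximize no Lagrangian, Everett lists strategies in order of their shortfall ε from the maximum and records where each solution turns up. In his four-stage reliability problem six deviations suffice, although different solutions are caught with different multipliers. He also ran the basic method on 10,000 random stages, but reported no depths there. How deep is the optimum of such a problem if we may use whichever multipliers bring it nearest the top? Can those multipliers be found without knowing the optimum?

Ranking has since become a standard way of closing duality gaps [2]. The closest analyses concern random zero-one programs. Following Lueker's estimate of the knapsack gap [3], Goldberg and Marchetti-Spaccamela [4] and Dyer and Frieze [5] showed that enumeration near the linear programming solution succeeds in polynomial time, with any prescribed probability less than one. Related counts bound branch-and-bound trees [6, 7, 8]. These are upper bounds of the form $m^{O_n(1)}$. For the depth we shall obtain the exponent, the logarithmic factor, the constant, and the limit law, with a lower bound valid for all multipliers at once. We know of no earlier treatment of the question of which multipliers are best.

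Several tools are borrowed. We count by exponential tilting and a local limit theorem, as in [9, 10]. The Poisson limit follows the factorial moment method developed for number partitioning [11, 12]. The link between entropy and half-space counts in a cube appears in [13], and the smoothing of the dual that we use is a familiar computational device [14].

## FORMULATION

There are $m$ cells, each with $q$ strategies. Strategy $j$ in cell $i$ has payoff $H_i(j)$ and expenditure $C_i(j)\in\mathbb R^n$. An over-all strategy $x$ makes one choice in each cell, and $H(x)$, $C(x)$ are the totals. Let $x^\circ$ maximize $H(x)$ subject to $C(x)\le c$. For $\lambda\ge0$ put

$$D(\lambda)=\#\{x: H(x)-\lambda\cdot C(x)\ge H(x^\circ)-\lambda\cdot C(x^\circ)\},$$

$$K(\lambda)=\#\{x: H(x)+\lambda\cdot[c-C(x)]\ge H(x^\circ)\}.$$

The *depth* $D(\lambda)$ is the position of the optimum in the list. (Everett's count omits the first member.) The *stopping depth* $K(\lambda)$ is the number of members examined before the Lagrangian bound excludes all the rest. We write

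$$D=\min_{\lambda\ge0}D(\lambda),\qquad K=\min_{\lambda\ge0}K(\lambda).$$

The cells will be independent and identically distributed, with bounded data. Order the strategies of one cell by their Lagrangians at $\lambda$, breaking ties by index. Let $R$ be the expenditure of the best and $R+w$ that of the second best. Let $d$ and $d'$ be the shortfalls of the second and third best, with $d'=\infty$ if $q=2$. All these depend on $\lambda$.

Let $\lambda_0$ have positive components. The cell distribution is *regular at* $\lambda_0$ if the following hold uniformly for $\lambda$ near $\lambda_0$ and small $\delta>0$.

- **(R1)** The law of $(d,w)$, restricted to $d\le\delta$, is within $O(\delta^2+\delta|\lambda-\lambda_0|)$ in total variation of the measure with density $\rho\,\nu(w)$ on $[0,\delta]\times\mathbb R^n$. Here $\rho>0$ is a constant and $\nu$ is a fixed, bounded, even probability density.
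- **(R2)** $\Pr(d'\le\delta)=O(\delta^2)$.
- **(R3)** The law of $R$ dominates a measure with bounded density and mass bounded away from zero.

These conditions are verified in the Examples for knapsack and reliability problems. Let $\Gamma$ be the covariance matrix of $\nu$, and set

$$L=\frac{6n\ln m}{\pi^2},\qquad T=\frac{L}{\rho m},$$

$$M=\frac{(\pi L)^{n/2}\sqrt{\det\Gamma}}{T^n}\prod_{k=1}^n\lambda_0^k
=\Big(\frac{\pi^3\rho^2}{6n}\Big)^{n/2}\sqrt{\det\Gamma}\,\Big(\prod_{k=1}^n\lambda_0^k\Big)\frac{m^n}{(\ln m)^{n/2}}.$$

Superscripts on $\lambda_0$ denote components.

## MAIN THEOREM AND ITS MEANING

**THEOREM 1**

1. *The number $n$ and the cell distribution are fixed, the latter regular at $\lambda_0$. The constraints are $c=m\,\mathbb E R(\lambda_0)$, and $m\to\infty$.*
2. *$E,U_1,\dots,U_n$ are independent, with $E$ exponential of mean one and each $U_k$ uniform on $[0,1]$.*

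→3. *With probability tending to one there is a unique optimum, and in distribution*

$$(D/M,\;K/M)\longrightarrow(E\,U_1\cdots U_n,\;E).$$

### Discussion

The cell distribution enters only through the scale $M$. Even a sweep through every multiplier vector, carried to depth $o(M)$ at each, misses the optimum with probability tending to one. For one resource, a sweep to depth $bM$ succeeds with limiting probability

$$1-e^{-b}+b\int_b^\infty e^{-s}s^{-1}\,ds.$$

The theorem also compares finding the optimum with verifying it. The ratio $D/K$ tends in law to $U_1\cdots U_n$, whose mean is $2^{-n}$. With several resources, most of the list therefore serves only to confirm a solution already found.

The minima $D$ and $K$ are defined with hindsight. Theorems 2 and 3 will show what can be attained without it.

## PROOF OF MAIN THEOREM

We abbreviate "with probability tending to one" to *whp*, and write $a$ for positive constants that may change from line to line. Two standard facts are used repeatedly.

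**(F1)** Random convex functions that converge in probability at each point to a fixed finite function converge uniformly on compact sets, in probability [15].

**(F2)** The characteristic function of a bounded density with bounded support satisfies $|\hat f(s)|\le\exp[-a\min(|s|^2,1)]$ and $\int|\hat f|^2=O(1)$. The constants depend only on the two bounds and the dimension.

Define the dual function at *temperature* $s>0$ by

$$\Psi_s(\lambda)=\lambda\cdot c+s\sum_i\ln\sum_j\exp\{[H_i(j)-\lambda\cdot C_i(j)]/s\}.$$

It is jointly convex in $(\lambda,s)$, and its limit $\Psi_0$ is the ordinary Lagrangian bound. Let each cell choose $j$ with probability proportional to the displayed exponential at $s=T$, and let $G(\lambda)$ be the expected total expenditure. Then $\nabla\Psi_T=c-G$, and the Hessian is $1/T$ times the covariance of the total expenditure.

### The Core

The *core* at $\lambda$ consists of the cells with $d_i\le TL^2$. For these put $t_i=d_i/T$ and $p_i=p(t_i)$, where $p(t)=1/(1+e^t)$.

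**LEMMA 1.** *There is a random $\tilde\lambda$, tending to $\lambda_0$ in probability, at which the pairs $(t_i,w_i)$ of the core are within $o(1)$ in total variation of a Poisson process of intensity $L\,dt\,\nu(w)\,dw$ on $[0,L^2]\times\mathbb R^n$. Moreover, whp no cell has $d_i'\le TL^2$, and*

$$c-\sum_{i=1}^mR_i=\sum_{\rm core}p_iw_i+O(m^{-2}).\tag{1}$$

*Proof.* Let $\eta$ be independent of the cells, with a smooth density $\psi$ obtained by scaling a fixed density to the ball of radius $m^{-2}$. Let $B$ be the ball of radius $r=m^{-1/2}\ln m$ about $\lambda_0$. We first show that whp $\Psi_T(\lambda)+\eta\cdot\lambda$ has a unique minimizer, and that it lies in $B$. This will be $\tilde\lambda$.

For $|h|=1$, with the cell quantities taken at $\lambda_0$,

$$\Psi_0(\lambda_0+rh)-\Psi_0(\lambda_0)\ge rh\cdot\Big(c-\sum R_i\Big)+\sum(-d_i-rh\cdot w_i)_+ .$$

The first term is $O_P(\ln m)$. By (R1), Chebyshev's inequality, and (F1), the second is $(\ln m)^2[\rho\,h^{\mathsf T}\Gamma h/4+o_P(1)]$ uniformly in $h$. Also $\Psi_T\ge\Psi_0$, and their difference at $\lambda_0$ is at most $qT\sum e^{-d_i/T}$, whose mean is $O(mT^2)=o(1)$.

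Thus whp our function is larger on all of $\partial B$ than at the center. Its Hessian is then everywhere nonsingular, since a null direction of the covariance would make it affine in that direction. The claim follows, and $G(\tilde\lambda)=c+\eta$.

Let $\omega(\lambda)$ be the collection of pairs $(t_i,w_i)$ of the core, replaced by a special symbol if some $d_i'\le TL^2$. Let $J$ be the determinant of the Hessian. The change of variables $\eta=G(\lambda)-c$ gives, uniformly over events $\mathcal A$,

$$\Pr\{\omega(\tilde\lambda)\in\mathcal A\}=\int_B\mathbb E\big[\mathbf 1_{\mathcal A}(\omega(\lambda))\,J(\lambda)\,\psi(G(\lambda)-c)\big]\,d\lambda+o(1).\tag{2}$$

In the integrand $\lambda$ is fixed, so the cells are independent. The quantities $J$, $\psi$, and $|\nabla\psi|$ are bounded by powers of $m$. The core has more than $2L^3$ cells with probability at most $e^{-aL^3}$, and we discard this event. Since $e^{-L^2}$ is smaller than every power of $m$, we may also replace the contribution of each non-core cell to $G$ by $R_i$, and its contribution to the Hessian by zero. The resulting determinant $J_0$ is at most $m^nL^{O(1)}$.

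Condition on the core. The other $R_i$ are independent, with the law of $R$ given $d>TL^2$. Let $X$ be the sum of $m-\lceil2L^3\rceil$ of them, and put $f_\lambda(x)=\mathbb E\psi(X+x-c)$. By (R3), each summand can be regarded as drawn from a bounded density with probability bounded below. Except with exponentially small probability, at least $am$ summands are so drawn. Fourier inversion and (F2) give

$$f_\lambda(0)=O(m^{-n/2}),\qquad f_\lambda(x)-f_\lambda(0)=O\big((1+|x|)\,m^{-(n+1)/2}\big).$$

The rest of $G$ is $O(L^3)$ and is conditionally independent of $X$. Hence replacing $\psi(G-c)$ in (2) by $f_\lambda(0)$ costs at most

$$r^n\,m^n\,L^{O(1)}\,m^{-(n+1)/2}=L^{O(1)}m^{-1/2}.$$

By (R1), (R2), and the Poisson approximation to the binomial, $\omega(\lambda)$ is within $L^{O(1)}m^{-1/2}$ in total variation of the stated process, uniformly on $B$. Since $\sup J_0\cdot\int_Bf_\lambda(0)\,d\lambda\le L^{O(1)}$, we may substitute that process at cost $o(1)$. The right side of (2) becomes $b_m\,\mathbb E[J_1\mathbf 1_{\mathcal A}]+o(1)$, where $b_m$ does not depend on $\mathcal A$ and

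$$J_1=\det\Big(\frac2L\sum p_i(1-p_i)w_iw_i^{\mathsf T}\Big)\Big/\det\Gamma .$$

Because $\int_0^\infty p(1-p)=\frac12$, the matrix tends to $\Gamma$ in probability. Its entries have bounded moments of every order, so $J_1\to1$ in mean. Taking $\mathcal A$ to be the whole space gives $b_m\to1$. This proves the total variation statement and the statement about $d_i'$. Equation (1) then follows from $G(\tilde\lambda)=c+\eta$. ∎

By coupling, we henceforth take the core to be this Poisson process. Sums over $i$ run over the core.

### Counting the Strategies

A *core strategy* is a zero-one vector $\xi$. It uses the second best choice at $\tilde\lambda$ in the core cells with $\xi_i=1$, and the best choice everywhere else. Put

$$u(\xi)=\sum t_i\xi_i,\qquad v(\xi)=L^{-1/2}\sum(\xi_i-p_i)w_i.$$

Its shortfall at $\tilde\lambda$ is $Tu$, and by (1),

$$C(\xi)-c=\sqrt L\,v(\xi)+O(m^{-2}),\tag{3}$$

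with the same error for every $\xi$. Whp all other strategies have shortfall exceeding $TL^2$.

Let $P_0$ give $\xi$ the probability $e^{-u(\xi)}/Z$. Under $P_0$ the $\xi_i$ are independent with means $p_i$. Let $\mu$ and $\sigma^2$ be the mean and variance of $u$ under $P_0$. Since

$$\int_0^\infty\ln(1+e^{-t})\,dt=\int_0^\infty t\,p(t)\,dt=\pi^2/12,$$

both $\ln Z$ and $\mu$ equal $\pi^2L/12+O_P(\sqrt L)$. Similarly $\sigma^2/L\to\pi^2/6$. Our choice of $L$ gives $\ln M=\pi^2L/6+O(\ln L)$. With $\varphi$ the standard normal density, the equation

$$Ze^{u_0}\,\sigma^{-1}\varphi\big((u_0-\mu)/\sigma\big)=M\tag{4}$$

therefore has whp a root $u_0=\mu+O_P(\sqrt L)$, depending only on the $t_i$.

Put $y=u-u_0$ and $Q(\theta)=\theta^{\mathsf T}\Gamma\theta/4$. Let $\Lambda$ place mass $1/M$ at the point $(y,v)$ of each core strategy.

**LEMMA 2.** *Let $v_*$ be any random vector tending to zero in probability.*

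*(a) $\Lambda\{y\in I\}\to\int_Ie^y\,dy$ in probability for each bounded interval $I$, and $\sup_{k\in\mathbb Z}e^{-k}\Lambda\{k\le y\le k+1\}=O_P(1)$.*

*(b) $\Lambda\{y+\theta\cdot(v-v_*)\le b\}=e^{b+Q(\theta)}+o_P(1)$, uniformly for bounded $b$ and $\theta$.*

*(c) The infimum of the left side of (b) over all $\theta\in\mathbb R^n$ is at least $e^b-o_P(1)$, uniformly for bounded $b$.*

*Proof.* Fix $\theta$, and let $P_\theta$ have weights $e^{-u+\theta\cdot v}/Z_\theta$. The $\xi_i$ remain independent, with means $p(t_i-\theta\cdot w_i/\sqrt L)$. Taylor expansion gives $Z_\theta/Z\to e^{Q(\theta)}$. The mean of $u$ is

$$\mu+L^{-1/2}\sum p_i(1-p_i)\,t_i\,\theta\cdot w_i+O_P(1)=\mu+O_P(1),$$

because $\nu$ is even. Its variance is $\sigma^2(1+o(1))$, and the third absolute moments of its summands total $O_P(L)$. So $(u-\mu)/\sigma$ is asymptotically standard normal.

For any $A\ge1$, the cells with $1/(2A)\le t_i\le1/A$ show that whp the characteristic function of $u$ has modulus at most $e^{-aLs^2}$ for $|s|\le A$, with $a$ depending on $A$. Fourier inversion now gives a local limit theorem for integrable test functions whose transforms have compact support. An interval indicator can be enclosed between two such functions with integrals arbitrarily close. Hence, in probability,

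$$\sup_x\big|\sigma P_\theta(u-x\in I)-|I|\,\varphi((x-\mu)/\sigma)\big|\to0.$$

By (4),

$$\int_{y\in I}e^{\theta\cdot v-y}\,d\Lambda=\frac{Z_\theta}{Z}\,\frac{\sigma P_\theta(u-u_0\in I)}{\varphi((u_0-\mu)/\sigma)}\longrightarrow|I|\,e^{Q(\theta)},\tag{5}$$

and the left side is $O_P(1)$ uniformly over all unit intervals. By the continuity theorem for Laplace transforms, $\Lambda$ converges weakly on bounded boxes, in probability, to $e^y\,dy\,\gamma(dv)$, where $\gamma=N(0,\Gamma/2)$. So does its translate by $v_*$. Weak convergence to an absolutely continuous limit is uniform over convex sets [16]. Taking $\theta=0$ in (5) and in the uniform bound proves (a).

The limit measure gives the half-space in (b) the mass $e^{b+Q(\theta)}$, so only the tails need attention. For any $A$, the function $e^{2A|v|}$ is bounded by a finite sum of functions $e^{\theta\cdot v}$. Therefore

$$\int_{k\le y\le k+1}e^{2A|v|}\,d\Lambda\le O_P(1)\,e^k\quad\text{for all }k.$$

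The half-spaces in (b) lie whp in $\{y\le A(1+|v|)\}$ for some $A$. The $k$th slab thus contributes $O_P(1)e^{-|k|}$, and within a fixed slab large $|v|$ contributes uniformly little. This proves (b).

For (c), keep only the region $|y-b|\le A$, $|v|\le A$. Let $\beta(v)$ be $-\theta\cdot v$ truncated to $[-A,A]$. The limiting mass of the half-space in this region is

$$e^b\int_{|v|\le A}\big(e^{\beta(v)}-e^{-A}\big)\,\gamma(dv)\ \ge\ e^b(1-e^{-A})\,\gamma\{|v|\le A\},$$

since $\beta$ is odd and $\gamma$ is symmetric. The convergence is uniform over all $\theta$, the sets being convex. Let $A\to\infty$. ∎

### Strategies That Nearly Meet the Constraints

Define the scaled slack $z(\xi)=-\operatorname{diag}(\lambda_0)\sqrt L\,v(\xi)/T$. For later use, fix a bounded, square-integrable function $g$ on $[0,\infty)$ and put $Y=L^{-1/2}\sum g(t_i)w_i$.

**LEMMA 3.** *The points $(y(\xi),z(\xi))$ converge in distribution to a Poisson process of intensity $e^y\,dy\,dz$ on $\mathbb R\times\mathbb R^n$. Jointly, $Y$ converges to an independent centered normal vector with covariance $(\int g^2)\Gamma$.*

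*Proof.* Condition on the $t_i$. The $y(\xi)$ are then fixed, while the $w_i$ remain independent with density $\nu$. Fix $\alpha\in\mathbb R^n$ and bounded boxes $I_l\times B_l$ for $l=1,\dots,k$. By the method of factorial moments it suffices to show that, in probability,

$$\sum\mathbb E\big[e^{i\alpha\cdot Y};\ z(\xi^l)\in B_l\text{ for all }l\big]\longrightarrow e^{-\frac12(\int g^2)\alpha^{\mathsf T}\Gamma\alpha}\prod_l|B_l|\int_{I_l}e^y\,dy.\tag{6}$$

The sum is over ordered $k$-tuples of distinct core strategies with $y(\xi^l)\in I_l$.

Call a $k$-tuple *good* if both of the following hold.

1. Each of the $2^k$ patterns $(\xi_i^1,\dots,\xi_i^k)$ occurs in at least $4^{-k-1}L$ cells with $t_i\le1$.
2. The inner products of the vectors $\xi^l-p$ with themselves, with one another, and with $(g(t_i))$ are within $L^{3/4}$ of their means under independent sampling from $P_0$.

These means are $\sum p_i(1-p_i)\sim L/2$ for a squared norm, and zero otherwise. The summands are bounded and have total variance $O(L)$. Also $\frac14<p_i\le\frac12$ when $t_i\le1$. By Bernstein's inequality, a tuple sampled from $P_0$ is bad with probability $O(e^{-a\sqrt L})$. By (4), whp each strategy in our sum has $P_0$-probability at least $1/(LM)$. Consequently

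$$\#\{\text{bad }k\text{-tuples}\}=O\big((LM)^ke^{-a\sqrt L}\big).\tag{7}$$

*Good tuples.* The joint characteristic function of $v(\xi^1),\dots,v(\xi^k),Y$ at $(s,\alpha)$ is

$$\prod_i\hat\nu\Big(L^{-1/2}\Big[\sum_l(\xi_i^l-p_i)s_l+g(t_i)\alpha\Big]\Big).$$

By property 2 it tends to $\exp[-\sum_lQ(s_l)-\frac12(\int g^2)\alpha^{\mathsf T}\Gamma\alpha]$, uniformly over good tuples and bounded $s$.

To integrate over $s$, use property 1 to form $aL$ disjoint groups of $k+1$ cells, having as patterns the zero vector and the $k$ unit vectors. In a group, every unit vector is a combination of the columns $(\xi_i^l-p_i)_l$ with bounded coefficients. Hence some $k$ of these columns form a matrix with bounded inverse. By (F2), the whole product is $O(e^{-a|s|^2})$ for $|s|\le\sqrt L$. Its absolute integral over $|s|>\sqrt L$ is $O(L^{nk/2}e^{-aL})$, on using square integrability for two groups and the pointwise bound for the others.

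Fourier inversion in $s$ is therefore uniformly valid. The density of $\gamma$ at zero is $\pi^{-n/2}(\det\Gamma)^{-1/2}$. By the definition of $M$, each good tuple contributes

$$\Big[e^{-\frac12(\int g^2)\alpha^{\mathsf T}\Gamma\alpha}+o(1)\Big]\prod_l\frac{|B_l|}M .$$

With Lemma 2(a) and (7), this gives the right side of (6).

*Bad tuples.* Choose a maximal affinely independent subtuple, say $\xi^1,\dots,\xi^{h}$. This subtuple is itself bad. That is clear if $h=k$. If $h<k$ and it were good, the unit patterns would force every zero-one affine combination to have zero-one coefficients, so the remaining members could not be distinct from these. An affine space of dimension $h-1$ contains at most $2^{h-1}$ zero-one vectors. Thus (7), with $h$ in place of $k$, bounds the number of tuples under consideration.

The matrix with rows $\xi^1-p,\ \xi^2-\xi^1,\dots,\xi^h-\xi^1$ has an $h\times h$ minor bounded away from zero. To see this, choose $h-1$ columns on which the last $h-1$ rows have a nonzero, hence integral, determinant. Whp there are $2^k+1$ cells whose $p_i$ are pairwise separated by a constant. Two of them, $i$ and $i'$, have the same pattern. The determinants obtained by appending column $i$ or column $i'$ differ by a nonzero integer times $p_i-p_{i'}$, so one of them is large enough.

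Condition on the $w_i$ outside this minor. The vectors $\sqrt L\,v(\xi^l)$, $l\le h$, then have bounded joint density. The tuple therefore contributes $O(T^{nh})=O(L^{nh/2}M^{-h})$. All bad tuples together contribute at most $L^{O(1)}e^{-a\sqrt L}\to0$. ∎

### Completion of the Proof

Define the *loss* of a strategy by $\ell(x)=[\Psi_0(\tilde\lambda)-H(x)]/T-u_0$. The optimum is the feasible strategy of least loss. The usual division of the gap into shortfall and priced slack (see [17]) gives, for a core strategy,

$$\ell=y+\tilde z^1+\dots+\tilde z^n,\qquad\tilde z=\operatorname{diag}(\tilde\lambda)(c-C)/T.$$

Feasibility means $\tilde z\ge0$. By (3), $\tilde z$ is the image of $z$ under an affine map tending to the identity, so Lemma 3 also holds for $\tilde z$. Feasible strategies other than core strategies have loss at least $L^2-u_0\to\infty$.

We must exclude competitors with very negative $y$. For every $\xi$, the coefficients $|\xi_i-p_i|$ exceed $\frac14$ when $t_i\le1$. By (F2), $z(\xi)$ has density $O(1/M)$ given the $t_i$. A feasible core strategy with loss below a fixed bound and $y\in[-k-1,-k]$ has $|z|=O(k)$. By Lemma 2(a), the conditional expected number of strategies in these ranges with $k\ge A$ is $O_P(1)\sum_{k\ge A}k^ne^{-k}$. This tends to zero as $A\to\infty$.

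The minimizing point therefore converges to that of the limit process. On $z\ge0$, in the coordinates $(\ell,z)$, this process has intensity

$$e^\ell\,d\ell\ \prod_ke^{-z^k}dz^k.$$

It has a unique point of least loss, at which $e^\ell$ is exponential and the $e^{-z^k}$ are uniform, all independent. Thus whp the optimum is unique, and its coordinates satisfy

$$(e^{y^\circ},e^{\ell^\circ})\longrightarrow(E\,U_1\cdots U_n,\;E),\tag{8}$$

independently of the limit of $Y$. Also $v^\circ=o_P(1)$.

Now write an arbitrary multiplier vector as

$$\lambda=\tilde\lambda+T\theta/\sqrt L.\tag{9}$$

The core strategies counted by $D(\lambda)$ are those with $y+\theta\cdot(v-v^\circ)\le y^\circ$. By (3), those counted by $K(\lambda)$ are those with $y+\theta\cdot(v-v_*)\le\ell^\circ$, where $v_*=O(m^{-2})$. Lemma 2(c) gives

$$D/M\ge e^{y^\circ}-o_P(1),\qquad K/M\ge e^{\ell^\circ}-o_P(1).$$

For bounded $\theta$, whp no other strategy is counted. Indeed, measure shortfalls at $\lambda$ from the strategy $\xi=0$, in units of $T$. Passing from $\tilde\lambda$ to $\lambda$ alters each cell's term by $O(L^{-1/2})$, and only the $O_P(L)$ cells with $t_i\le1$ can give negative terms. Every non-core strategy keeps shortfall at least $L^2-O_P(\sqrt L)$, while the thresholds for being counted are $O_P(L)$.

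Lemma 2(b) with $\theta=0$ now matches the lower bounds, and (8) proves Theorem 1. For any random $\theta=O_P(1)$ it gives, in addition,

$$D(\lambda)/D=e^{Q(\theta)}+o_P(1),\qquad K(\lambda)/K=e^{Q(\theta)}+o_P(1).\tag{10}$$

∎

## TEMPERATURE THEOREM

**THEOREM 2**

1. *The hypotheses of Theorem 1 hold.*
2. *$\tau\ge0$ is fixed, and $\lambda_\tau^*$ minimizes $\Psi_{\tau T}$ over $\lambda\ge0$.*

→3. *The ratios $D(\lambda_\tau^*)/D$ and $K(\lambda_\tau^*)/K$ differ by $o_P(1)$. They converge in distribution to $\exp[\kappa(\tau)\chi_n^2]$, independently of the limit in Theorem 1. Here $\chi_n^2$ is chi-square with $n$ degrees of freedom, and*

$$\kappa(\tau)=\int_0^\infty[p(t)-p(t/\tau)]^2\,dt,\qquad\kappa(0)=\int_0^\infty p(t)^2\,dt=\ln2-\tfrac12 .$$

The customary choice is $\tau=0$, which gives the best Lagrangian bound. The theorem says that the best bound does not produce the shortest list. The limiting penalty factor has mean $(2-2\ln2)^{-n/2}$, about $1.28^n$. Since $\kappa$ vanishes only at $\tau=1$, exactly one of these temperatures avoids a penalty.

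*Proof.* With $\lambda$ as in (9), put $F(\theta,\tau)=[\Psi_{\tau T}(\lambda)-\Psi_0(\tilde\lambda)]/T$. By Lemma 1, for bounded $\theta$ and $\tau$,

$$F(\theta,\tau)=\frac{\theta\cdot\sum p_iw_i}{\sqrt L}+\tau\sum\ln\Big(1+e^{-(t_i+\theta\cdot w_i/\sqrt L)/\tau}\Big)+o_P(1).\tag{11}$$

For $\tau>0$, the gradient of the displayed terms at $\theta=0$ is

$$Y_\tau=L^{-1/2}\sum[p(t_i)-p(t_i/\tau)]\,w_i.$$

Their Hessian there is

$$\frac1{\tau L}\sum p(t_i/\tau)[1-p(t_i/\tau)]\,w_iw_i^{\mathsf T}\longrightarrow\Gamma/2,\tag{12}$$

and for bounded $\theta$ each summand changes by a factor $1+O(L^{-1/2})$. Hence, uniformly for bounded $\theta$,

$$F(\theta,\tau)=F(0,\tau)+\theta\cdot Y_\tau+Q(\theta)+o_P(1).\tag{13}$$

For $\tau=0$ the second term of (11) is $\sum(-t_i-\theta\cdot w_i/\sqrt L)_+$. It has mean $Q(\theta)$ and variance $O(L^{-1/2})$. By (F1), (13) still holds, with $p(t/0)$ read as zero.

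By convexity, every minimizer has $\theta=-2\Gamma^{-1}Y_\tau+o_P(1)$, and the corresponding $\lambda$ is whp positive. At such a point $Q(\theta)=Y_\tau^{\mathsf T}\Gamma^{-1}Y_\tau+o_P(1)$. Apply (8), (10), and Lemma 3 with $g(t)=p(t)-p(t/\tau)$. ∎

## THE ENTROPY THEOREM

The temperature $T$ involves $\rho$, which the analyst may not know. It can be found from the problem itself by treating it as one more multiplier.

Consider maximizing the expected payoff of a randomized strategy whose expected expenditure is at most $c$ and whose entropy is at least $n\ln m$. If $s$ is the multiplier of the entropy constraint, the dual function is $\Psi_s(\lambda)-sn\ln m$. This is convex in its $n+1$ variables and can be evaluated cell by cell.

**THEOREM 3**

1. *The hypotheses of Theorem 1 hold.*
2. *$(\hat\lambda,\hat s)$ minimizes $\Psi_s(\lambda)-sn\ln m$ over $\lambda\ge0$, $s>0$. (Whp a minimizer exists.)*

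→3. *The ratios $\hat s/T$, $D(\hat\lambda)/D$, and $K(\hat\lambda)/K$ all tend to one in probability.*

Thus a single list, made with multipliers computed in advance, is asymptotically as short as the best list chosen with knowledge of the optimum.

*Proof.* We are minimizing $F(\theta,\tau)-\tau\pi^2L/6$. First restrict to $|\theta|\le1$ and $\frac12\le\tau\le2$.

The derivative in $\tau$ of the matrix in (12) is bounded by a constant times $L^{-1}\sum(1+t_i)e^{-t_i/2}=O_P(1)$. So (12) and (13) hold uniformly on this region. Further, $Y_1=0$ and $\mathbb E|\partial Y_\tau/\partial\tau|^2$ is bounded. Integration in $\tau$ gives $\sup_\tau|Y_\tau|=O_P(1)$ and

$$\mathbb E\sup_{|\tau-1|\le\delta}|Y_\tau|=O(\delta).\tag{14}$$

By (11) and (F1), $F(0,\tau)/L\to\pi^2\tau^2/12$ uniformly. The objective divided by $L$ therefore converges uniformly to $(\pi^2/12)(\tau^2-2\tau)$. Every restricted minimizer has $\tau\to1$ in probability, and then (13) and (14) give $\theta\to0$.

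Whp these minimizers are all interior, so by convexity they are exactly the unrestricted ones. Equation (10) completes the proof. ∎

## EXAMPLES

### Knapsack Problems

Let each cell have an idle strategy, with zero payoff and expenditure. Let the data of its other strategies have a joint density that is positive and Lipschitz on the unit cube and zero outside it. This includes the uniform multidimensional knapsack problem. Such a distribution is regular at every positive $\lambda_0$.

For (R1), fix the ordered pair of best and second best strategies. One of them is not idle. Replace its payoff by $d$ as a coordinate, which has unit Jacobian. The remaining variables range over a polytope. Passing from $(d,\lambda)$ to $(0,\lambda_0)$ changes the density and each defining inequality by $O(d+|\lambda-\lambda_0|)$. No limiting inequality has vanishing linear part, since $\lambda_0\ne0$, so the change in total variation is of the same order.

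At $d=0$ the reversed pair gives the same measure with $w$ negated. Thus $\nu$ is even, and it is bounded because the original density is. We have $\rho>0$ because a strategy with small expenditure can tie with the idle one while all others have negative Lagrangians. The event in (R2) confines two payoffs to intervals of length $O(\delta)$. Condition (R3) holds because a given non-idle strategy is best with probability bounded below.

For the ordinary knapsack with independent uniform payoffs and weights and capacity $m/4$, we find $\lambda_0=\frac34$, $\rho=2$, and $\Gamma=\frac13$. Hence

$$M=(\pi/2)^{3/2}\,\frac m{\sqrt{\ln m}}.$$

### Reliability

In the example of [1], a stage with $j$ parallel components, each of failure probability $f$ and cost $b$, has payoff $\ln(1-f^j)$ and expenditure $jb$. Take $1\le j\le q$, and let $(f,b)$ be uniform on a closed rectangle in $(0,1)\times(0,\infty)$. The gain from one more component is

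$$\Delta_j=\ln\big[1+1/(f^{-1}+\dots+f^{-j})\big].$$

This decreases strictly in $j$, uniformly in $f$. So near ties involve only two adjacent values of $j$, and (R2) holds. Since $\Delta_j$ has positive derivative in $f$, it has a density $g_j$ that is Lipschitz on an interval and zero outside. If $h$ is the density of the cost, (R1) follows with

$$\rho\,\nu(w)=h(|w|)\sum_{j<q}g_j(\lambda_0|w|),$$

whenever the right side has positive integral. The expenditure $R$ has bounded density, which gives (R3). At these values of $\lambda_0$ all three theorems apply, and the least depth is of order $m/\sqrt{\ln m}$.

## SUMMARY

In a regular random cell problem with a fixed number $n$ of binding resources, the least depth of the optimum is asymptotically distributed as $M\,E\,U_1\cdots U_n$, and the least stopping depth as $M\,E$. The ordinary dual multipliers lengthen both by an independent random factor. Requiring entropy $n\ln m$ in the relaxation removes that factor.

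No rate of convergence has been proved. The effective sample size in the argument is only of order $\ln m$, so the approach to the limit may be slow. Problems with integral expenditures are excluded by (R1). Finally, the lower bound concerns lists ordered by a linear Lagrangian, and does not apply to algorithms that discard dominated partial solutions, such as that of [18].
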